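\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opn}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Global Exponential Convergence\\of Linear Network Training at Every Depth}
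\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that gradient flow on a wide linear network of any depth, started from independent Gaussian weights in the rich scaling, converges exponentially to a global minimum of each smooth Polyak--\L{}ojasiewicz (PL) predictor loss. With high probability the loss gap decays from time zero at rate at least $2\kappa\sigma^{2N-2}e^{-8N^2d}$. Here $N$ is the depth, $\sigma$ the initialization scale, $\kappa$ the PL constant, and $d$ the smaller of the input and output dimensions. The required width is explicit, and gradient descent converges linearly with a width-independent stepsize. Guarantees of this kind were known for two and three layers, where they follow from a conserved spectral gap. We replace the gap by a volume estimate: the predictor is harmonic in the weights, so training contracts volume too slowly to reach the ill-conditioned networks. For scalar output, the same principle removes every condition on the widths. If the loss is $C^3$ and not minimized at zero, almost every initialization converges exponentially to a global minimum. This proves the scalar-output case of the overfitting conjecture of Chitour, Liao and Couillet.
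\end{abstract}

\section{Introduction}

The predictor of a linear network follows a preconditioned gradient flow whose preconditioner is built from partial products of the weights. Exponential convergence follows once this preconditioner is bounded below along the trajectory. In the rich scaling the weights move by an amount comparable to their operator norms, so the bound cannot be read off from the initialization by perturbation.

For two layers, \citet{ZP} obtain it from a conserved spectral quantity, the support gap $g$. Their main theorem gives the rate $2\kappa g$ for all smooth PL losses, and $g$ is close to $2\sigma^2$ for wide Gaussian networks. The theorem has two restrictions: the depth is two, and the gap must be positive. We remove the first for wide Gaussian networks, and both for networks with scalar output.

Conservation laws confine a trajectory to a level set, and spectral arguments bound the preconditioner on that entire set. We allow degenerate networks to exist and show that few initializations reach them. At width $n$, the networks whose last hidden layer has a gain below $\varepsilon$ have measure roughly $(C\varepsilon)^n$. Training contracts volume at a rate independent of $n$. A wide network therefore converges long before its law can concentrate on such a small set.

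\paragraph{Related work}
Differences of adjacent Gram matrices, called imbalances, are conserved by gradient flow \citep{ACH,DHL}. Two-layer rates in terms of their spectra go back to \citet{MTVM}. \citet{MVM} give a certificate for three layers, and a bound at any depth when all imbalances are semidefinite with at most one change of sign. \citet{APA} prove that the latter bound is sharp, and that the three-layer certificate is positive with high probability for wide Gaussian networks. From depth four on, a Gaussian network of constant width has an imbalance that is a difference of two independent square Wishart matrices. The sign condition then fails with high probability.

\citet{DH} treat wide Gaussian networks of any depth in the lazy regime. In the rich, or maximal update, scaling of \citet{YH}, \citet{CCFF} construct the infinite-width limit. They prove exponential convergence of that limit for three layers, scalar output and square loss, and describe deeper networks without technical details.

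\citet{CLC} conjecture that, for square loss and almost all data, almost every trajectory converges to a global minimum, and prove this for two layers. At greater depth, \citet{BRTW} show that almost every limit is optimal among predictors of its own rank. The remaining obstacle is the non-strict saddles, classified by \citet{AMG}. \citet{AHW} prove avoidance of a class of non-strict saddles under a tameness hypothesis. For scalar output, convergence is known for balanced or small initializations \citep{EC,MC}, and for high-dimensional power-law regression \citep{WKT}.

The harmonicity of multilinear maps is used by \citet{AHW} to compute Morse indices. At depth two it also underlies the conservation of the covariance determinant in \citet{ZP}. \citet{TGHSS} give a thermodynamic convergence argument for Langevin dynamics, which is related in spirit to our deterministic one. Our remaining tools are classical: Liouville's formula, the Bartlett-type triangular reduction of rectangular matrices, the cone argument of stable manifold theory, and the length estimate of \citet{Loj}.

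\paragraph{Our contributions}
Section~\ref{sec:laws} bounds the contraction of volume (Proposition~\ref{prop:liouville}) and the measure of ill-conditioned networks (Proposition~\ref{prop:rare}). Section~\ref{sec:wide} deduces an explicit global rate at every depth (Theorem~\ref{thm:wide}), under exactly the loss assumptions of \citet{ZP}, and transfers it to gradient descent (Corollary~\ref{cor:gd}). Section~\ref{sec:scalar} proves exponential convergence from almost every initialization for scalar output, at all depths and widths (Theorem~\ref{thm:scalar}). All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Setup}
A network of depth $N\ge2$ is a tuple $W=(W_1,\dots,W_N)\in\R^p$, where $W_j\in\R^{n_j\times n_{j-1}}$, $n_0=d_u$ and $n_N=d_v$. Its predictor is $P:=W_N\cdots W_1$ and its objective is $\cL(W):=\ell(P)$. Unmarked norms are Euclidean or Frobenius, and $\vol$ is Lebesgue measure.

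\begin{assumption}[Smooth PL loss]\label{ass:loss}
The loss $\ell:\R^{d_v\times d_u}\to\R$ is $C^1$ with finite infimum $\ell_\star$. For some $0<\kappa\le L$, its gradient is $L$-Lipschitz and $\norm{\nabla\ell(S)}^2\ge2\kappa(\ell(S)-\ell_\star)$ for all $S$.
\end{assumption}

This assumption is in force throughout. It requires neither convexity nor coercivity. Write $W_{<j}:=W_{j-1}\cdots W_1$ and $W_{>j}:=W_N\cdots W_{j+1}$, an empty product being the identity. Gradient flow reads
\begin{equation}\label{eq:flow}
 \dot W_j=-\nabla_{W_j}\cL=-W_{>j}^\top E\,W_{<j}^\top,\qquad E:=\nabla\ell(P).
\end{equation}
We denote its flow map by $\phi_t$ and its loss gap by $\Delta_t:=\cL(W(t))-\ell_\star$. Transposing all layers and reversing their order exchanges input and output and preserves all our hypotheses. We therefore assume from now on that
\[
 d:=\min(d_u,d_v)=d_u.
\]

The \emph{rich Gaussian initialization} of width $n$ and scale $\sigma>0$ has $n_1=\dots=n_{N-1}=n$ and independent $\mathcal N(0,\sigma^2/n)$ entries in every layer. For $N=2$, setting $W_1=U^\top/\sqrt n$ and $W_2=V/\sqrt n$ gives the flow of \citet{ZP} with population covariance $\sigma^2\Id$. For $N=3$ and $\sigma=1$, rescaling the outer layers gives the flow of \citet{CCFF}.

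\section{Conservation laws and transport of volume}\label{sec:laws}

\paragraph{Imbalances and dissipation}
Define the imbalances, their size, and the smallest gain of the last hidden layer by
\[
 D_j:=W_{j+1}^\top W_{j+1}-W_jW_j^\top,\qquad
 \delta:=\max_{1\le j<N}\opn{D_j},\qquad
 \beta:=\min_{\norm x=1}\norm{W_{<N}x}.
\]
The following standard facts reduce convergence to a lower bound on $\beta$.

\begin{proposition}[Conservation and dissipation]\label{prop:basic}
The flow \eqref{eq:flow} exists for all $t\ge0$, conserves every $D_j$, and satisfies
\begin{equation}\label{eq:basic}
 \dot\Delta_t\le-2\kappa\beta^2\Delta_t,\qquad
 \int_s^\infty\beta\norm{\dot W}\,\dd r\le\sqrt{2\Delta_s/\kappa},\qquad
 \int_s^t\norm{\dot W}\,\dd r\le\sqrt{(t-s)\Delta_0}.
\end{equation}
\end{proposition}

\paragraph{Volume contraction}
The predictor is affine in each individual weight. Only the curvature of $\ell$ therefore contributes to the divergence of \eqref{eq:flow}. Its effect is measured by
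\begin{equation}\label{eq:theta}
 \mathcal T(W):=\norm{\dd P}^2=\sum_{j=1}^N\norm{W_{>j}}^2\norm{W_{<j}}^2,\qquad
 \Theta_t(W):=L\int_0^t\mathcal T(\phi_sW)\,\dd s,
\end{equation}
where $\dd P$ is the Jacobian matrix of $W\mapsto P$.

\begin{proposition}[Transported volume]\label{prop:liouville}
Let $\nu$ be a measure on $\R^p$ whose Lebesgue density is a nonnegative Borel function of $(D_1,\dots,D_{N-1})$. Let $\mathcal A,\mathcal A'$ be Borel sets with $\phi_t(\mathcal A)\subset\mathcal A'$ and $\Theta_t\le\theta$ on $\mathcal A$. Then $\nu(\mathcal A)\le e^\theta\nu(\mathcal A')$.
\end{proposition}

\paragraph{Ill-conditioned networks}
The Gaussian density is not a function of the imbalances, so we replace it by one that is.

\begin{definition}[Reference measure]\label{def:nu}
For hidden widths equal to $n$, let $\nu_n$ have Lebesgue density
\[
 \Bigl(\frac n{2\pi}\Bigr)^{p/2}\,\mathbf 1_{\{\delta\le9\}}\,
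 \exp\Bigl(-\frac n2\sum_{j=2}^N\sum_{i<j}\tr D_i\Bigr).
\]
\end{definition}

Since $\sum_{i<j}\tr D_i=\norm{W_j}^2-\norm{W_1}^2$, the measure $\nu_n$ dominates the rich Gaussian law of scale one on $\{\delta\le9\}$.

\begin{proposition}[Small gains are rare]\label{prop:rare}
For $n>d_v$, $R\ge1$ and $\varepsilon>0$,
\[
 \nu_n\Bigl\{\max_j\opn{W_j}\le R,\ \beta\le\varepsilon\Bigr\}
 \le e^{\frac{13}4N^2dn}\,(nR^2)^{Nd_ud_v}\,\varepsilon^{\,n-d-1}.
\]
\end{proposition}

The exponent of $R$ does not grow with $n$. Large singular values create volume, but bounded imbalances force the corresponding singular vectors of adjacent layers to align, and the two effects cancel. This cancellation makes the rate below independent of the distance to a minimizer.

\section{Linear convergence of wide networks}\label{sec:wide}

\paragraph{Convergence of gradient flow}
For a given loss, depth and scale, set
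\begin{equation}\label{eq:constants}
 a:=e^{-4N^2d},\qquad
 R:=3+\frac1a\Biggl(\frac1{\sigma^N}\sqrt{\frac{2(\ell(0)-\ell_\star)}\kappa}+3^N\sqrt{\frac{dL}\kappa}\Biggr),\qquad
 \Lambda:=\frac{NR^{N-1}}a.
\end{equation}

\begin{theorem}[Global convergence at every depth]\label{thm:wide}
Under Assumption~\ref{ass:loss}, let $N\ge2$ and $\sigma>0$. Draw $W(0)$ from the rich Gaussian initialization of width
\begin{equation}\label{eq:width}
 n\ge(L/\kappa)\,(d_ud_v)^2\Lambda^3.
\end{equation}
With probability at least $1-(N+1)e^{-n/2}$, for all $t\ge0$ one has $\max_j\opn{W_j(t)}\le\sigma R$, $\beta(W(t))\ge a\sigma^{N-1}$, and
\begin{equation}\label{eq:rate}
 \Delta_t\le\Delta_0\exp\bigl(-2\kappa\,\sigma^{2N-2}e^{-8N^2d}\,t\bigr).
\end{equation}
On the same event, the weights converge to a limit $W_\infty$ with $\cL(W_\infty)=\ell_\star$, and
\[
 \norm{W(t)-W_\infty}\le\sigma R\exp(-\kappa a^2\sigma^{2N-2}t).
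\]
\end{theorem}

The loss enters the exponent only through $\kappa$. The exponent does not involve the width, the smoothness constant, the initial loss, or the larger of $d_u$ and $d_v$. The scale $\sigma$ is arbitrary, and the minimizers may have any rank.

\begin{remark}[Size of the constants]\label{rem:constants}
For $\ell(S)=\frac\kappa2\norm{S-S_\star}^2$ with $S_\star\ne0$, the law of large numbers gives $-\dot\Delta_0/\Delta_0\to2N\kappa\sigma^{2N-2}$ in probability as $n\to\infty$. The dependence of \eqref{eq:rate} on $\kappa$ and $\sigma$ is therefore optimal. We make no such claim for the factor $e^{-8N^2d}$, or for the width \eqref{eq:width}, which is exponential in $N^3d$. At depths two and three, the spectral methods of \citet{ZP,MVM,APA} give better constants. The theorem is new for $N\ge4$.
\end{remark}

\begin{remark}[Infinite width]
At initialization $\mathbb E\norm P^2=\sigma^{2N}d_ud_v/n$. Every limit in distribution of the predictor at time $t$, as $n\to\infty$, thus satisfies \eqref{eq:rate} with $\Delta_0=\ell(0)-\ell_\star$.
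\end{remark}

\paragraph{Convergence of gradient descent}
Because $a$ and $R$ do not depend on the width, a single stepsize serves all widths.

\begin{corollary}[A width-independent stepsize]\label{cor:gd}
There is $\eta_0>0$, depending only on $\ell$, $N$ and $\sigma$, with the following property. On the event of Theorem~\ref{thm:wide}, for all $0<\eta\le\eta_0$, the iterates $W^{k+1}=W^k-\eta\nabla\cL(W^k)$ started at $W^0=W(0)$ converge, and
\[
 \cL(W^k)-\ell_\star\le\bigl(1-\eta\kappa a^2\sigma^{2N-2}/4\bigr)^k\Delta_0.
\]
\end{corollary}

\section{Scalar output at every width}\label{sec:scalar}

\paragraph{Convergence from almost every initialization}
At fixed width, a trajectory may pass arbitrarily close to a saddle, and the contraction of volume has to be controlled for all time. This is possible when $d=1$. Let $s_\star$ be the smallest norm of a minimizer of $\ell$. Minimizers exist under Assumption~\ref{ass:loss}.

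\begin{theorem}[Global convergence without a gap or a width condition]\label{thm:scalar}
Under Assumption~\ref{ass:loss}, suppose that $\min(d_u,d_v)=1$, that $\ell$ is $C^3$, and that $\ell(0)>\ell_\star$. Let the depth $N\ge2$ and the hidden widths $n_j\ge1$ be arbitrary. For Lebesgue-almost every $W(0)$, the flow converges to a limit with loss $\ell_\star$, and
\begin{equation}\label{eq:scalar-rate}
 \limsup_{t\to\infty}\frac{\log\Delta_t}t\le-\frac{2\kappa\,s_\star^2}{s_\star^{2/N}+N^2\delta/2},
 \qquad \delta=\delta(W(0)).
\end{equation}
\end{theorem}

Least-squares regression satisfies these hypotheses unless the zero predictor is optimal. The theorem thus contains the scalar-output case of the conjecture of \citet{CLC}. It also covers the narrow Gaussian networks for which \citet{ZP} show that the support gap vanishes and leave convergence undecided.

A null exceptional set is unavoidable, because $W=0$ is a nonoptimal equilibrium. Trajectories starting near that point show that no prefactor can be uniform in $W(0)$.

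\paragraph{Non-strict saddles}
Let $\lambda$ be the magnitude of the most negative Hessian eigenvalue. Near a nonoptimal critical point, trajectories separate at rate $\lambda$, while volume contracts at rate $O(\lambda^2+\norm{\nabla\cL}^2)$. A typical trajectory sees a given value of $\lambda$ only for a time of order $1/\lambda$, up to logarithms. Summing over scales, we find that a typical trajectory trapped at a saddle undergoes a finite total contraction. A set of positive measure cannot then converge into a null set. The argument treats strict and non-strict saddles alike.

\section{Conclusion}
Slow contraction of volume can replace a conserved spectral gap as the source of conditioning in linear networks. It gives a global exponential rate for wide Gaussian networks of every depth, and almost-everywhere exponential convergence for scalar-output networks of every shape. Two questions remain open here. The first is whether Theorem~\ref{thm:wide} holds with a rate and a width polynomial in $N$ and $d$. The second is whether almost every trajectory reaches a global minimum when $d\ge2$ and the widths are fixed.

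\appendix
\section{Technical details and proofs}\label{app:proofs}

\subsection{Dissipation and volume contraction}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The identity $\dot\Delta=-\norm{\dot W}^2$ and Cauchy--Schwarz give the last bound in \eqref{eq:basic}, which excludes blow-up. From \eqref{eq:flow} we get $W_{j+1}^\top\dot W_{j+1}=\dot W_jW_j^\top$, so $\dot D_j=0$. The last layer alone gives
\[
 \norm{\dot W}\ge\norm{EW_{<N}^\top}\ge\beta\sqrt{2\kappa\Delta}.
\]
This proves the first bound. Where $\Delta>0$, it also gives $-\frac{\dd}{\dd t}\sqrt\Delta\ge\sqrt{\kappa/2}\,\beta\norm{\dot W}$. The flow is stationary where $\Delta=0$, so integration proves the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:liouville}]
First let $\nu=\vol$ and $\ell\in C^2$. For each coordinate $w$ of $W$ we have $\partial_w^2P=0$. Hence
\begin{equation}\label{eq:trace}
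 \tr\nabla^2\cL=\sum_w\nabla^2\ell(P)[\partial_wP,\partial_wP]\le L\mathcal T.
\end{equation}
Liouville's formula gives $\det\dd\phi_t\ge e^{-\Theta_t}$. As $\phi_t$ is injective, $\vol(\mathcal A')\ge e^{-\theta}\vol(\mathcal A)$.

For general $\ell$, inner regularity lets us take $\mathcal A$ compact. The mollifications $\ell^\epsilon$ are bounded below and have $L$-Lipschitz gradients converging uniformly to $\nabla\ell$. The preceding argument, which did not use PL, applies to their flows $\phi^\epsilon$. These converge to $\phi$ uniformly on $[0,t]\times\mathcal A$. Thus $\vol(\phi^\epsilon_t\mathcal A)\ge e^{-\theta-o(1)}\vol(\mathcal A)$, and $\phi_t^\epsilon\mathcal A$ lies in an $o(1)$-neighborhood of the compact set $\phi_t\mathcal A$. Letting $\epsilon\to0$ gives the claim.

Finally, a density $f$ that depends only on the imbalances is constant along trajectories. Apply the Lebesgue case to $\mathcal A\cap\{f>u\}$ and $\mathcal A'\cap\{f>u\}$, and integrate over $u>0$.
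\end{proof}

\subsection{The measure of ill-conditioned networks}

Assume that all $n_j\ge d$. We choose bases adapted to the forward pass. Put $O_0=Q_0:=\Id_d$ and, for $j=1,\dots,N$,
\[
 X_j:=W_jQ_{j-1}\in\R^{n_j\times d},\qquad A_j:=(X_j^\top X_j)^{1/2}.
\]
By polar decomposition there is an orthogonal matrix $O_j$, which we choose as a Borel function of $X_j$, whose first $d$ columns $Q_j$ satisfy $X_j=Q_jA_j$. Then
\begin{equation}\label{eq:triangular}
 O_j^\top W_jO_{j-1}=\begin{pmatrix}A_j&B_j\\0&C_j\end{pmatrix},\qquad
 W_j\cdots W_1=Q_jA_j\cdots A_1.
\end{equation}
The blocks $B_1$ and $C_1$ have no columns, and empty blocks have norm zero.

\begin{lemma}[Imbalances in triangular coordinates]\label{lem:blocks}
For all $1\le j,k\le N$,
\begin{gather}
 \opn{B_j^\top B_j+C_j^\top C_j}\le(j-1)\delta,\qquad \opn{A_jB_j}\le(j-1)\delta,\label{eq:B}\\
 \opn{A_j^2-A_k^2}\le N(N-1)\delta/2,\label{eq:A}\\
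 \textstyle\sum_{i<j}\tr D_i\ge\norm{C_j}^2-(j-1)d\delta.\label{eq:C}
\end{gather}
\end{lemma}

\begin{proof}
Every block of the symmetric matrix
\[
 O_j^\top D_jO_j=\begin{pmatrix}
 A_{j+1}^2-A_j^2-B_jB_j^\top&A_{j+1}B_{j+1}-B_jC_j^\top\\
 \ast&B_{j+1}^\top B_{j+1}+C_{j+1}^\top C_{j+1}-C_jC_j^\top\end{pmatrix}
\]
has operator norm at most $\delta$. The lower right block gives the first bound in \eqref{eq:B} by induction. In particular, $\opn{B_j}^2$ and $\opn{C_j}^2$ are at most $(j-1)\delta$. The upper right block then gives the second bound. The upper left block gives $\opn{A_{j+1}^2-A_j^2}\le j\delta$, and summing yields \eqref{eq:A}. The traces of the two diagonal blocks give $\tr D_j\ge-d\delta+\norm{C_{j+1}}^2-\norm{C_j}^2$, which telescopes to \eqref{eq:C}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rare}]
On a Euclidean space of dimension $k$, write $\mathfrak m:=(n/2\pi)^{k/2}\vol$. Given the earlier layers, $W_j\mapsto W_jO_{j-1}=:(X_j,Y_j)$ is an isometry. Given $X_j$, so is $Y_j\mapsto O_j^\top Y_j=\binom{B_j}{C_j}$. By Fubini's theorem we may integrate in the variables $(X_j,B_j,C_j)_j$ against the product of the measures $\mathfrak m$. Lemma~\ref{lem:blocks} holds on the domain of integration with $\delta\le9$.

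\emph{The blocks $C_j$.} By \eqref{eq:C}, the density of $\nu_n$ with respect to $\mathfrak m$ is at most
\[
 e^{\frac94N(N-1)dn}\prod_{j=2}^Ne^{-n\norm{C_j}^2/2}.
\]
Each factor of the product integrates to one.

\emph{The blocks $B_j$.} For $2\le j\le N$ we have $B_j\in\R^{d\times(n-d)}$, and \eqref{eq:B} gives
\[
 \norm{(\Id+A_j^2)^{1/2}B_j}^2=\norm{B_j}^2+\norm{A_jB_j}^2\le bd,\qquad b:=81N^2.
\]
In dimension $k\le dn$, the ball $\{\norm x^2\le bd\}$ has $\mathfrak m$-measure at most
\[
 \int e^{n(bd-\norm x^2)/(2b)}\,\dd\mathfrak m(x)=e^{dn/2}b^{k/2}\le(9\sqrt e\,N)^{dn}.
\]
Integration over $B_j$ thus contributes at most $(9\sqrt e\,N)^{dn}\det(\Id+A_j^2)^{-(n-d)/2}$. By \eqref{eq:A}, $\Id+A_1^2\preceq9N^2(\Id+A_N^2)$ on the domain. At the cost of a factor $(3N)^{dn}$, we may therefore replace the determinant for $j=N$ by the one for $j=1$. The remaining integrand is
\[
 \prod_{j=1}^{N-1}\det(\Id+A_j^2)^{-(n-d)/2}.
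\]
Its domain satisfies $\opn{X_j}\le R$ for all $j$ and, by \eqref{eq:triangular}, $\prod_{j<N}\lambda_{\min}(A_j)\le\beta\le\varepsilon$.

\emph{The blocks $X_j$.} The $d_ud_v$ entries of $X_N$ lie in $[-R,R]$ and contribute at most $(nR^2)^{d_ud_v}$. For $j<N$, we use the Wishart formula \citep[Theorem~3.2.1]{Mu}. It states that the image of $\mathfrak m$ under $X\in\R^{n\times d}\mapsto G=X^\top X$ has density
\[
 \frac{(n/2)^{dn/2}}{\pi^{d(d-1)/4}\prod_{i=0}^{d-1}\Gamma(\frac{n-i}2)}\,(\det G)^{(n-d-1)/2}
\]
on $G\succ0$, with respect to the entries on and above the diagonal. For $x\ge1$, restricting the Gamma integral to $[n/2,\infty)$ gives $\Gamma(x)\ge(n/2)^{x-1}e^{-n/2}$. The leading constant is hence at most $e^{dn/2}n^{d^2}$. For $G=A_j^2$,
\[
 \frac{(\det G)^{(n-d-1)/2}}{\det(\Id+G)^{(n-d)/2}}
 \le\prod_{i=1}^d\Bigl(\frac{\lambda_i(G)}{1+\lambda_i(G)}\Bigr)^{(n-d-1)/2}
 \le\lambda_{\min}(A_j)^{n-d-1}.
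\]
The product of these bounds over $j<N$ is at most $\varepsilon^{n-d-1}$. Each entry of $G$ ranges over an interval of length $R^2$, so the domain of $G$ has volume at most $R^{2d^2}$.

Collecting the factors gives the bound
\[
 e^{\frac94N(N-1)dn}\,(9eN)^{Ndn}\,(nR^2)^{Nd_ud_v}\,\varepsilon^{n-d-1}.
\]
The claim follows from $\log(9eN)\le\frac94+N$.
\end{proof}

\subsection{Convergence of wide networks}

The rescaled weights $W/\sigma$ follow the same dynamics for the loss $S\mapsto\sigma^{-2}\ell(\sigma^NS)$, whose constants are $\sigma^{2N-2}L$ and $\sigma^{2N-2}\kappa$. This change leaves \eqref{eq:constants} and \eqref{eq:width} invariant. We take $\sigma=1$ in both proofs below.

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
\emph{Initialization.} A standard Gaussian $k\times k'$ matrix has operator norm above $\sqrt k+\sqrt{k'}+u$ with probability at most $e^{-u^2/2}$ \citep[Theorem~II.13]{DS}. Since $n>d_v$, the event $\mathcal G:=\{\max_j\opn{W_j(0)}\le3\}$ has probability at least $1-Ne^{-n/2}$. On $\mathcal G$ we have $\delta\le9$ and $\norm{P(0)}\le3^N\sqrt d$.

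Smoothness gives $\norm{\nabla\ell(0)}^2\le2L(\ell(0)-\ell_\star)$, and then $\sqrt{\ell(S)-\ell_\star}\le\sqrt{\ell(0)-\ell_\star}+\sqrt{L/2}\,\norm S$. Therefore
\begin{equation}\label{eq:initial}
 \sqrt{2\Delta_0/\kappa}\le a(R-3)\qquad\text{on }\mathcal G.
\end{equation}

\emph{Before the gain drops.} Let $\tau:=\inf\{t\ge0:\beta(W(t))<a\}$. On $\mathcal G$, for every finite $s\le\tau$, \eqref{eq:basic} and \eqref{eq:initial} give
\begin{equation}\label{eq:before}
 \Delta_s\le\Delta_0e^{-2\kappa a^2s},\qquad
 \int_s^\tau\norm{\dot W}\,\dd t\le(R-3)e^{-\kappa a^2s},\qquad
 \max_j\opn{W_j(s)}\le R.
\end{equation}
All conclusions hold on $\mathcal G\cap\{\tau=\infty\}$, which is the event of the theorem. It remains to show that $\mathbb P(\mathcal G\cap\{\tau<\infty\})\le e^{-n}$.

\emph{Reduction to finitely many times.} On $\{\max_j\opn{W_j}\le R\}$, the function $\beta$ is $NR^{N-2}$-Lipschitz. Suppose that $\mathcal G$ holds and $\tau<\infty$. Then $\beta(W(\tau))\le a$. For $s\le\tau$, the length bound in \eqref{eq:before} and the last bound in \eqref{eq:basic} give
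\[
 \beta(W(s))\le a+a\Lambda\min\bigl\{e^{-\kappa a^2s},\ a\sqrt{\kappa(\tau-s)}\bigr\}.
\]
Put $h:=(\kappa a^2\Lambda^2)^{-1}$ and $k_\star:=\lceil\Lambda^2\log\Lambda\rceil$, so that $k_\star+1\le\Lambda^3$. At $s=kh$ with $k=\min(\lfloor\tau/h\rfloor,k_\star)$, the minimum is at most $1/\Lambda$. Hence $W(0)$ belongs to one of the Borel sets
\[
 \mathcal A_k:=\mathcal G\cap\{\tau\ge kh,\ \beta(W(kh))\le2a\},\qquad0\le k\le k_\star.
\]

\emph{Volume comparison.} On $\mathcal A_k$, equations \eqref{eq:theta}, \eqref{eq:before} and \eqref{eq:width} give
\[
 \Theta_{kh}\le LNd_ud_vR^{2N-2}k_\star h=\frac{Ld_ud_v}{\kappa N}\,k_\star\le n.
\]
Since $\mathbb P(\mathcal A_k)\le\nu_n(\mathcal A_k)$, Propositions~\ref{prop:liouville} and~\ref{prop:rare} yield
\[
 \mathbb P(\mathcal G\cap\{\tau<\infty\})\le\Lambda^3e^n\,e^{\frac{13}4N^2dn}(nR^2)^{Nd_ud_v}(2a)^{n-d-1}.
\]
Using $R^N\le\Lambda^2$, $1/a\le\Lambda$ and $\log n\le\sqrt n$, the logarithm of the right side is at most
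\[
 n\bigl(1+\log2-\tfrac34N^2d\bigr)+Nd_ud_v\sqrt n+9d_ud_v\log\Lambda.
\]
The first term is at most $-1.3\,n$. Each of the other two is at most $n/10$, because $n\ge(d_ud_v)^2\Lambda^3$ and $\Lambda\ge Ne^{16}$. The sum is below $-n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
On the convex set $\mathcal C:=\{\max_j\opn{W_j}\le R+2\}$ we have $\norm P\le\sqrt d\,(R+2)^N$. By \eqref{eq:flow} and $\norm{XY}\le\opn X\norm Y$, some $M\ge1$ independent of $n$ bounds $\norm{\nabla\cL}$ and the Lipschitz constants of $\nabla\cL$ and $\beta$ on $\mathcal C$. Let $r:=a/(2M)$, $\eta\le1/M$ and $\Delta^k:=\cL(W^k)-\ell_\star$.

Call $W^k$ \emph{close} if it lies within distance $r$ of some point $W(t)$ of the flow. In that case $\beta(W^k)\ge a/2$, and both $W^k$ and $W^{k+1}$ lie in $\mathcal C$. The descent lemma and PL then give $\Delta^{k+1}\le\Delta^k-\frac\eta2\norm{\nabla\cL(W^k)}^2$ and $\norm{\nabla\cL(W^k)}^2\ge\kappa a^2\Delta^k/2$. Hence
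\begin{equation}\label{eq:gd}
 \Delta^{k+1}\le(1-\eta\kappa a^2/4)\Delta^k,\qquad
 \norm{W^{k+1}-W^k}\le\frac4a\sqrt{\frac2\kappa}\,\bigl(\sqrt{\Delta^k}-\sqrt{\Delta^{k+1}}\bigr).
\end{equation}

Choose $T$ with $4Re^{-\kappa a^2T/8}\le r/2$, and then $\eta_0$ with $M\eta_0e^{M(T+1)}\le r/2$. While the iterates remain in $\mathcal C$, the Euler error satisfies $\norm{W^k-W(k\eta)}\le M\eta e^{Mk\eta}$. All iterates up to $K:=\lceil T/\eta\rceil$ are thus within $r/2$ of the flow. If all iterates up to some $k\ge K$ are close, then \eqref{eq:gd} and \eqref{eq:initial} give $\norm{W^{k+1}-W^K}\le4Re^{-\kappa a^2T/8}\le r/2$, so $W^{k+1}$ is close. By induction \eqref{eq:gd} holds for all $k$, which proves the rate and the convergence.
\end{proof}

\subsection{Convergence from almost every initialization}

Assume the hypotheses of Theorem~\ref{thm:scalar}, with $d_u=1$. Then $P$, $E$ and all $W_{<j}$ are vectors. Define
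\[
 \gamma:=\norm{\nabla\cL},\qquad H:=\nabla^2\cL,\qquad\lambda:=\max\{0,-\lambda_{\min}(H)\}.
\]
Fix $\rho>0$ and consider the compact sets
\[
 \cK:=\{W:\norm W\le\rho,\ \cL(W)\ge\ell(0)\},\qquad
 \mathcal B_\rho:=\{W:\phi_tW\in\cK\text{ for all }t\ge0\}.
\]
Our main task is to prove that $\mathcal B_\rho$ is null. The constants $C$ below depend only on $\ell$, $\rho$ and the architecture. On $\cK$, PL gives $\norm E\ge e_0:=\sqrt{2\kappa(\ell(0)-\ell_\star)}>0$.

\begin{lemma}[Pointwise estimates]\label{lem:pointwise}
On $\cK$,
\[
 \norm{W_{<N}}+\norm P\le C\gamma,\qquad
 \cL-\ell(0)\le C\gamma^{N/(N-1)},\qquad
 \mathcal T\le C(\gamma^2+\lambda^2).
\]
\end{lemma}

\begin{proof}
The first bound follows from $\gamma\ge\norm E\norm{W_{<N}}$ and $P=W_NW_{<N}$.

For the second, let $b_j:=W_{>j}^\top E$ and $h_j:=W_j\cdots W_1$, with $h_0=1$. Then $\nabla_{W_j}\cL=b_jh_{j-1}^\top$ and $\ip{b_j}{h_j}=\ip EP$. Thus
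\[
 \gamma^N\ge\prod_{j=1}^N\norm{b_j}\norm{h_{j-1}}
 =\norm E\prod_{j=1}^{N-1}\norm{b_j}\norm{h_j}\ge e_0|\ip EP|^{N-1}.
\]
Smoothness gives $\cL-\ell(0)\le\ip EP+\frac L2\norm P^2$. The claim follows because $\gamma$ is bounded on $\cK$ and $N/(N-1)\le2$.

For the third, let $\mu:=\opn{\dd P}$, so that $\mathcal T\le d_v\mu^2$. We may assume $\mu>0$. Choose a unit direction $\zeta=(\zeta_1,\dots,\zeta_N)$ with $\norm{\dd P[\zeta]}=\mu$, and set
\[
 Z:=\frac{E\,\dd P[\zeta]^\top}{\norm E\,\mu},\qquad\xi:=(0,\dots,0,ZW_N).
\]
Then $\norm Z=1$ and $\norm\xi\le\rho$, and multilinearity gives
\[
 \dd P[\xi]=ZP,\qquad\dd^2P[\xi,\xi]=0,\qquad
 \dd^2P[\xi,\zeta]=Z\bigl(\dd P[\zeta]-\zeta_NW_{<N}\bigr).
\]
Insert these into $H[x,y]=\nabla^2\ell[\dd P[x],\dd P[y]]+\ip E{\dd^2P[x,y]}$. With the first bound, we get
\[
 H[\xi,\xi]\le C\gamma^2,\qquad H[\xi,\zeta]\ge e_0\mu-C\gamma.
\]
The form $H':=H+\lambda\Id$ is positive semidefinite, and $H'[\zeta,\zeta]\le\tr H'\le C(\mu^2+\lambda)$ by \eqref{eq:trace}. Cauchy--Schwarz for $H'$ yields
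\[
 e_0\mu\le C(\gamma+\lambda)+C\sqrt{(\gamma^2+\lambda)(\mu^2+\lambda)}.
\]
Since $\mu$ and $\lambda$ are bounded on $\cK$, squaring gives $\mu^2\le C(\gamma^2+\lambda^2+\lambda\mu)$. Young's inequality absorbs the last term.
\end{proof}

\begin{lemma}[Length of trapped trajectories]\label{lem:length}
For $W\in\mathcal B_\rho$, we have $\int_1^\infty(1+\log t)\,\gamma(\phi_tW)\,\dd t\le C$, and $P(\phi_tW)\to0$.
\end{lemma}

\begin{proof}
The function $F(t):=\cL(\phi_tW)-\ell(0)$ takes values in $[0,C]$ and satisfies $\dot F=-\gamma^2$. If it reaches zero, the flow is stationary from then on. While $F>0$, Lemma~\ref{lem:pointwise} gives $\gamma\ge F^{1-1/N}/C$. This implies $\dot F\le-F^2/C$, so $F(t)\le C/t$. It also implies $\gamma\le-C\frac{\dd}{\dd t}F^{1/N}$. Therefore $\int_t^\infty\gamma\le Ct^{-1/N}$, and Fubini's theorem gives the integral bound. The trajectory has finite length and converges to a critical point in $\cK$. There $P=0$, by Lemma~\ref{lem:pointwise}.
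\end{proof}

Let $M$ be a Lipschitz constant of $H$, in operator norm, on $\{\norm W\le\rho+1\}$. It is also a Lipschitz constant of $\lambda$ there. Fix $c>0$ with $7c\max_{\cK}\lambda\le1$ and $7cM\le1/(4p)$, where $p$ is the number of weights. For $s>0$, define the Borel set of points that move slowly despite negative curvature:
\[
 \mathcal E_s:=\Bigl\{W\in\cK:\ \lambda(W)>0,\ \int_0^{s/\lambda(W)}\gamma(\phi_tW)\,\dd t\le c\lambda(W)\Bigr\}.
\]
These sets decrease as $s$ increases.

\begin{lemma}[Escape at all scales]\label{lem:escape}
For all $s>0$, $\vol(\mathcal E_s)\le Ce^{-s/4}$.
\end{lemma}

\begin{proof}
By the Vitali covering lemma, there are countably many disjoint balls $B(z,c\lambda(z))$, centered in $\cK\cap\{\lambda>0\}$, whose fivefold enlargements cover this set. Their total volume is at most $C$. It suffices to prove, for one such center $z$ and $\lambda_0:=\lambda(z)$, that
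\begin{equation}\label{eq:local}
 \vol\bigl(\mathcal E_s\cap B(z,5c\lambda_0)\bigr)\le C(c\lambda_0)^pe^{-s/4}.
\end{equation}
A point $W$ of this intersection has $\lambda(W)\le2\lambda_0$. Up to time $T:=s/(2\lambda_0)$, its trajectory thus stays in $B(z,7c\lambda_0)$. On that ball, $\opn{H-H(z)}\le\lambda_0/(4p)$.

At most $p-1$ eigenvalues of $H(z)$ lie in $(-\lambda_0,-\lambda_0/2)$. This interval therefore contains a point $-\omega$ at distance at least $\lambda_0/(4p)$ from the spectrum. Put $J:=-\operatorname{sign}(H(z)+\omega\Id)$. The difference $y$ of two trajectories starting in the intersection solves $\dot y=-(H(z)+\mathcal R_t)y$ on $[0,T]$, with $\opn{\mathcal R_t}\le\lambda_0/(4p)$. Hence
\[
 \frac{\dd}{\dd t}\ip y{Jy}=2\omega\ip y{Jy}+2\ip y{|H(z)+\omega\Id|\,y}-2\ip{Jy}{\mathcal R_ty}\ge2\omega\ip y{Jy}.
\]
Let $v$ be an eigenvector of $H(z)$ for $-\lambda_0$, so that $Jv=v$. If $y(0)$ is parallel to $v$, then
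\[
 (14c\lambda_0)^2\ge\norm{y(T)}^2\ge e^{2\omega T}\norm{y(0)}^2\ge e^{s/2}\norm{y(0)}^2.
\]
Each line parallel to $v$ thus meets the intersection in a set of diameter at most $14c\lambda_0e^{-s/4}$. Fubini's theorem gives \eqref{eq:local}.
\end{proof}

\begin{lemma}[Finite total contraction]\label{lem:finite}
For almost every $W\in\mathcal B_\rho$, $\Theta_\infty(W):=\sup_t\Theta_t(W)$ is finite.
\end{lemma}

\begin{proof}
For integers $k,q\ge1$, Proposition~\ref{prop:liouville} and Lemma~\ref{lem:escape} give
\[
 \vol\{W:\Theta_k(W)\le q,\ \phi_kW\in\mathcal E_{8(q+\log k)}\}\le Ce^{-q}k^{-2}.
\]
The right side is summable over $(k,q)$. By Borel--Cantelli, almost every $W$ lies in only finitely many of these sets. Fix such a $W\in\mathcal B_\rho$. Taking $q=\lfloor\Theta_k\rfloor+1$, we find an integer $k_0\ge1$ such that
\begin{equation}\label{eq:typical}
 \phi_kW\notin\mathcal E_{s_k},\qquad s_k:=8(1+\Theta_k+\log k),\qquad\text{for all integers }k\ge k_0.
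\end{equation}

Given $k_i$, put $\lambda_i:=\lambda(\phi_{k_i}W)$, and let $k_{i+1}$ be the least integer greater than $k_i$ for which
\[
 l_i:=\int_{k_i}^{k_{i+1}}\gamma(\phi_tW)\,\dd t\ge c\lambda_i.
\]
If $\lambda_i=0$, then $k_{i+1}=k_i+1$. Otherwise, \eqref{eq:typical} shows that $k_{i+1}$ exists and that $k_{i+1}-1-k_i\le s_{k_i}/\lambda_i$.

On $[k_i,k_{i+1}-1]$ the trajectory has length at most $c\lambda_i$, so $\lambda\le2\lambda_i$ there. On the remaining unit interval, $\lambda\le\lambda_i+Ml_i\le Cl_i$. Since $\gamma\le C$ on $\cK$, and $l_i\le C$ by Lemma~\ref{lem:length}, Lemma~\ref{lem:pointwise} gives
\[
 \Theta_{k_{i+1}}-\Theta_{k_i}\le C\int_{k_i}^{k_{i+1}}(\gamma^2+\lambda^2)\,\dd t
 \le C(l_i+\lambda_is_{k_i}+l_i^2)\le Cl_is_{k_i}.
\]
It follows that
\[
 1+\Theta_{k_{i+1}}\le(1+\Theta_{k_i})\bigl(1+Cl_i(1+\log k_i)\bigr).
\]
By Lemma~\ref{lem:length}, $\sum_il_i(1+\log k_i)<\infty$. The sequence $\Theta_{k_i}$ is thus bounded, and $k_i\to\infty$.
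\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
\emph{Every trajectory is bounded.} Since $d=1$, the $A_j$ in \eqref{eq:triangular} are nonnegative scalars, and $\norm P=A_N\cdots A_1=A_N\beta$. The smallest of them is at most $\norm P^{1/N}$. Lemma~\ref{lem:blocks} then gives
\[
 A_j^2\le\norm P^{2/N}+N^2\delta/2,\qquad\opn{W_j}^2\le A_j^2+N\delta.
\]
In particular, whenever $P\ne0$,
\begin{equation}\label{eq:psi}
 \beta^2\ge\psi(\norm P),\qquad\psi(x):=\frac{x^2}{x^{2/N}+N^2\delta/2},
\end{equation}
and $\psi$ is increasing on $(0,\infty)$. As $\delta$ is conserved, the points of a trajectory with $\norm P\le1$ form a bounded set. By \eqref{eq:basic}, the total length traveled while $\norm P>1$ is at most $\sqrt{2\Delta_0/(\kappa\psi(1))}$. The whole trajectory is therefore bounded.

\emph{Almost every trajectory drops below $\ell(0)$.} By boundedness, an initialization for which this never happens lies in $\mathcal B_\rho$ for some integer $\rho$. For integers $q,k\ge1$ and $\varepsilon>0$, Proposition~\ref{prop:liouville} gives
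\[
 \vol\{W\in\mathcal B_\rho:\Theta_\infty(W)\le q,\ \norm{P(\phi_kW)}\le\varepsilon\}
 \le e^q\vol\{W\in\cK:\norm{P(W)}\le\varepsilon\}.
\]
As $k\to\infty$, the left side tends to $\vol(\mathcal B_\rho\cap\{\Theta_\infty\le q\})$, by Lemma~\ref{lem:length} and dominated convergence. As $\varepsilon\to0$, the right side tends to zero, because $P$ is a nonzero polynomial map. Taking the union over $q$ and using Lemma~\ref{lem:finite}, we conclude that $\vol(\mathcal B_\rho)=0$.

\emph{Exponential convergence.} Suppose that $\cL(W(t_0))<\ell(0)$. The loss is nonincreasing and $\ell$ is continuous at zero, so $\norm P$ is bounded away from zero for $t\ge t_0$. By \eqref{eq:psi}, so is $\beta$. Then \eqref{eq:basic} shows that $\Delta_t\to0$ and that the trajectory has finite length. Its limiting predictor minimizes $\ell$ and has norm at least $s_\star$. Hence $\liminf_{t\to\infty}\beta^2\ge\psi(s_\star)$, and the first bound in \eqref{eq:basic} gives \eqref{eq:scalar-rate}.
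\end{proof}

\end{document}
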